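\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sa}{\mathcal{S}_a}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ee}{\mathbf{e}}
\renewcommand\P{\operatorname{\mathbf{P}}}
\newcommand\E{\operatorname{\mathbf{E}}}

\begin{document}
\title{Optimal stopping for isotropic L\'evy processes through directional suprema}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perpetual discounted optimal stopping problems for a L\'evy process in $\R^d$ are studied through the suprema of its one-dimensional projections.
The two-sided verification theorem of Mordecki and Oli\'u Eguren is extended to every dimension.
For isotropic processes with a suitable exponential moment, and smooth radial rewards of smaller exponential growth, a necessary and sufficient condition for the optimality of the exit from a ball is obtained. The averaging function belongs to a weighted Sobolev space of order $(3-d)/2$.
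If moreover the reward vanishes at the origin and is a non-decreasing log-concave function of the radius, the averaging equation has exactly one solution, and this solution gives the value function with no further verification.
As an illustration, these problems are solved in every dimension for jump diffusions with multivariate Laplace jumps.
\end{abstract}

\section{Introduction}
On the real line, many optimal stopping problems for L\'evy processes are solved by writing the reward as the expectation of an \emph{averaging function} of the supremum; see Surya (2007) and Mordecki and Mishura (2016).
Lin and Yao (2017) proved that increasing, right-continuous and log-concave rewards always lead to one-sided solutions.
When the continuation region is a bounded interval the infimum is needed as well, as in the representations of Mordecki and Salminen (2007) and Christensen et al.\ (2013).
The theorem of Mordecki and Oli\'u Eguren (2019) states that a sum $\E_xQ_1(I)+\E_xQ_2(M)$, where $I$ and $M$ are the infimum and the supremum up to an exponential time, is the value function under three conditions. The functions $Q_1,Q_2$ are continuous, monotone and vanish on the interval; the sum equals the reward outside the interval; and it dominates the reward inside.
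The existence of $Q_1$ and $Q_2$ is a hypothesis of that theorem.
Aspirot et al.\ (2024) carried the method over to Dynkin games, again on the line.

Our aim is to take this theorem to $\R^d$, replacing the pair $(I,M)$ by the suprema $M_\theta$ of the process in all directions $\theta$.
The literal extension holds for every L\'evy process and is easy (Theorem \ref{th:general}), but for $d\geq4$ it fails to apply even to the simplest example.
The main results concern isotropic processes and radial rewards, under the moment and smoothness conditions (H1) and (H2) below, and the formula
\[
V(x)=\int_{S^{d-1}}\E_xQ(M_\theta)\,d\theta .
\]
The role of continuity is now played by Sobolev regularity of order $(3-d)/2$, and monotonicity gives way to a weaker positivity condition.
With these changes the verification conditions become necessary as well as sufficient (Theorem \ref{th:iff}).
For non-decreasing log-concave profiles vanishing at the origin, the equation for $Q$ and the radius has exactly one solution, and the remaining conditions hold automatically (Theorem \ref{th:unique}).
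The process enters this equation only through one Wiener--Hopf factor of its first coordinate.
No density, unimodality or scaling of the jump measure is assumed. We do not obtain a converse without isotropy.

The explicit multidimensional solutions known to us mostly concern diffusions.
Radial problems for Brownian motion reduce to Bessel processes; see for instance Alvarez and Christensen (2019).
Christensen et al.\ (2019) characterize stopping regions of the Wiener process by integral equations, and the Radon transform, which is our main tool, appears there through Helgason's support theorem.
When there are jumps the radial part is still a Markov process, but it is not a L\'evy process, and the law of its supremum is not given by the Wiener--Hopf factorization.

Section \ref{sec:ver} contains the verification theorem and its converse.
Section \ref{sec:radius} proves existence and uniqueness for log-concave rewards.
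In Section \ref{sec:app} we solve a class of examples with Laplace jumps, which includes the reward $|x|$ in every dimension.

\section{A verification result and its converse}\label{sec:ver}

Let $X$ be a L\'evy process in $\R^d$, starting from $x$ under $\P_x$, with generator $L$. We omit the subscript when $x=0$.
Fix $r>0$ and an independent exponential time $e_r$ of parameter $r$, and put
\[
M_\theta=\sup\{\theta\cdot X_t\colon 0\leq t\leq e_r\},\qquad \theta\in S^{d-1}.
\]
For a continuous reward $g\geq0$ we consider the problem
\begin{equation}\label{eq:osp}
V(x)=\sup_\tau\E_x e^{-r\tau}g(X_\tau),
\end{equation}
where $\tau$ runs over all stopping times and nothing is paid on $\{\tau=\infty\}$.
A stopping rule is called optimal if it attains the supremum for every $x$.

\begin{theorem}\label{th:general}
Let $X$ be any L\'evy process in $\R^d$, $C$ an open set and $\nu$ a finite measure on $S^{d-1}$.
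Let $Q(\theta,s)\geq0$ be a Borel function, non-decreasing and left-continuous in $s$, with $Q(\theta,\theta\cdot x)=0$ for all $\theta$ and all $x\in C$. Put
\[
W(x)=\int\E_xQ(\theta,M_\theta)\,\nu(d\theta).
\]
If $W=g$ outside $C$ and $W\geq g$ in $C$, then $V=W$ and the first exit time from $C$ is optimal.
\end{theorem}
\begin{proof}
We argue as in Christensen et al.\ (2013) and Mordecki and Oli\'u Eguren (2019).
Since $Q(\theta,M_\theta)=\sup_{t\leq e_r}Q(\theta,\theta\cdot X_t)$, the strong Markov property and the lack of memory of $e_r$ give
\[
\E_xe^{-r\tau}W(X_\tau)=\int\E_x\Big(\mathbf 1_{\{\tau<e_r\}}\sup_{\tau\leq t\leq e_r}Q(\theta,\theta\cdot X_t)\Big)\nu(d\theta)\leq W(x).
\]
Hence $V\leq W$. If $\tau$ is the exit time from $C$, then $Q(\theta,\theta\cdot X_t)=0$ for $t<\tau$, so equality holds. Also $W(X_\tau)=g(X_\tau)$ on $\{\tau<\infty\}$.
\end{proof}

For $d=1$ we have $M_{1}=M$ and $M_{-1}=-I$, and Theorem \ref{th:general} gives the theorem of Mordecki and Oli\'u Eguren (2019).

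We turn to the isotropic case. Let $Y=\ee\cdot X$ be the first coordinate of $X$. From now on $M=M_\ee$, taken under $\P$. We assume the following.
\begin{itemize}
\item[(H1)] Under $\P$ the process $X$ is not identically zero, its law is invariant under orthogonal maps, and $\E e^{\alpha Y_1}<e^r$ for some $\alpha>0$.
\item[(H2)] $g(x)=\gamma(|x|)$, where $\gamma\geq0$ is continuous, and of class $C^3$ on $(\rho_0,\infty)$ for some $\rho_0\geq0$. For some $\beta\in[0,\alpha)$, the function $\gamma$ and its first three derivatives are $O(e^{\beta\rho})$ as $\rho\to\infty$.
\end{itemize}
We identify radial functions with their profiles, and write $B_b=\{|x|<b\}$ and $\tau_b=\inf\{t\geq0\colon|X_t|\geq b\}$.

Let $\E e^{i\xi\cdot X_t}=e^{-t\Psi(|\xi|)}$, and define operators on the line by
\[
\A\eta(s)=\E\eta(s+M),\qquad \A^*\eta(s)=\E\eta(s-M).
\]
We use two facts from fluctuation theory (Bertoin, 1996, Ch.~VI).
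First, $M$ and $M-Y_{e_r}$ are independent and, by symmetry, have the same law. Therefore
\begin{equation}\label{eq:wh}
|\E e^{i\xi M}|^2=\frac r{r+\Psi(|\xi|)}.
\end{equation}
Second, $1/\E e^{-\lambda M}=1+\delta\lambda+\int_0^\infty(1-e^{-\lambda y})\mu(dy)$ for $\operatorname{Re}\lambda\geq0$, with $\delta\geq0$ and $\int(1\wedge y)\mu(dy)<\infty$. The inverse of the Fourier multiplier $\A$ is thus
\begin{equation}\label{eq:inv}
\A^{-1}\eta(s)=\eta(s)-\delta\eta'(s)+\int_0^\infty(\eta(s)-\eta(s+y))\mu(dy).
\end{equation}
Both $\A\eta(s)$ and $\A^{-1}\eta(s)$ depend only on the values of $\eta$ on $[s,\infty)$.

Let $\D$ be the space of radial functions in $C_c^\infty(\R^d)$. The Radon transform of a radial function is
\[
\Rad\varphi(s)=\int_{\R^{d-1}}\varphi(s,y)\,dy,
\]
with $\Rad\varphi=\varphi$ if $d=1$. It satisfies $\widehat{\Rad\varphi}(\xi)=\hat\varphi(\xi\ee)$.
For each $n>0$ it is a bijection from the elements of $\D$ supported in $\bar B_n$ onto the smooth even functions supported in $[-n,n]$ (Helgason, 1999, Ch.~I).

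Put $m=(3-d)/2$. An \emph{averaging function with threshold} $b$ is a distribution $Q$ on $\R$, supported in $[b,\infty)$, such that
\[
e^{-as}Q\in H^m(\R)\quad\text{for some }a\in(\beta,\alpha).
\]
It is a continuous function if $d=1$, it may jump if $d=3$, and it need not be a function if $d\geq4$.
By (H1) and the factorization, $\E e^{\alpha M}<\infty$, so $e^{-as}\A Q\in H^m(\R)$ as well.
With $d\theta$ the uniform probability on the sphere, we define
\begin{equation}\label{eq:W}
W_Q(x)=\int_{S^{d-1}}\E_xQ(M_\theta)\,d\theta=\int_{S^{d-1}}\A Q(\theta\cdot x)\,d\theta .
\end{equation}
The precise meaning is that $W_Q$ is the radial distribution with $\langle W_Q,\varphi\rangle=\langle\A Q,\Rad\varphi\rangle$ for $\varphi\in\D$.
We shall see that $W_Q$ is always a function in $H^1_{\rm loc}(\R^d)$. Relations involving it are understood almost everywhere.

\begin{theorem}\label{th:iff}
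Assume {\rm(H1)} and {\rm(H2)}, and let $b>\rho_0$. Then $\tau_b$ is optimal for \eqref{eq:osp} if and only if there is an averaging function $Q$ with threshold $b$ such that
\begin{align}
W_Q&=g\quad\text{outside }B_b,\label{eq:equal}\\
W_Q&\geq g\quad\text{in }B_b,\label{eq:geq}\\
\langle Q,\A^{-1}\Rad\varphi\rangle&\geq0\quad\text{for all non-negative }\varphi\in\D.\label{eq:pos}
\end{align}
In that case $Q$ is unique and $V=W_Q$.
\end{theorem}

The pairing in \eqref{eq:pos} makes sense because the two supports meet in a compact set. By \eqref{eq:inv}, condition \eqref{eq:pos} holds whenever $Q$ is a non-decreasing function.

The proof rests on two lemmas. The first says that \eqref{eq:equal} is solvable exactly when the payoff of $\tau_b$ has one more derivative than is automatic. The second says that an optimal rule has this extra regularity. We begin with the tools they require.

\medskip\noindent\emph{General theory.}
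For $a<\alpha$ there are finitely many directions $\theta_i$ with $e^{a|x|}\leq\sum_ie^{\alpha\theta_i\cdot x}$.
Hence $\E e^{a|X_{e_r}|}<\infty$, and the jump measure integrates $e^{a|y|}$ over $\{|y|>1\}$.
Moreover $\sum_n\E\sup_{n\leq t\leq n+1}e^{\alpha Y_t-rt}$ is a convergent geometric series. It follows that, for every $K$,
\begin{equation}\label{eq:int}
e^{-rt}\sup_{|x|\leq K}g(x+X_t)\ \text{ tends to $0$ a.s.\ and has integrable supremum over $t$,}
\end{equation}
and that $V=O(e^{\beta|x|})$.
For any continuous reward satisfying \eqref{eq:int}, the function $V$ is continuous by dominated convergence.
It is $r$-excessive, the entrance time $\tau^*$ into $\{V=g\}$ is optimal, and $V(x)=\E_xe^{-r\tau}V(X_\tau)$ for $\tau\leq\tau^*$ (Shiryaev, 2008, Ch.~3; Peskir and Shiryaev, 2006, Section~2).

\medskip\noindent\emph{Norms.}
For real $j$ put
\[
\|\varphi\|_j^2=(2\pi)^{-d}\int|\hat\varphi(\xi)|^2(r+\Psi(|\xi|))(1+|\xi|^2)^j\,d\xi,
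\]
and let $|\eta|_j$ be the corresponding norm on the line.
Since $\Psi(|\xi|)\leq C(1+|\xi|^2)$, we have $\sqrt r\|\varphi\|_{H^j}\leq\|\varphi\|_j\leq C\|\varphi\|_{H^{j+1}}$. By \eqref{eq:wh},
\begin{equation}\label{eq:iso}
|\A\eta|_j=\sqrt r\,\|\eta\|_{H^j}.
\end{equation}
The function $\xi\mapsto\Psi(|\xi|)^{1/2}$ is subadditive. So the inequalities of Peetre and Young give, in $\R^d$ and on the line,
\begin{equation}\label{eq:mult}
\|\chi\varphi\|_j\leq C\|\varphi\|_j\int|\hat\chi(\xi)|(1+|\xi|)^{|j|+1}d\xi,\qquad\chi\in C_c^\infty.
\end{equation}
If $\varphi\in\D$ is supported in $\bar B_n$, then
\begin{equation}\label{eq:rad}
C^{-1}\|\varphi\|_{-1}\leq|\Rad\varphi|_{-m}\leq C_n\|\varphi\|_{-1},
\end{equation}
with $C$ independent of $n$.
Indeed, in polar coordinates this compares the weights $|\xi|^{d-1}(1+\xi^2)^{-1}$ and $(1+\xi^2)^{(d-3)/2}$.
The first is at most the second, and they are comparable for $|\xi|\geq1$.
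For $|\xi|\leq1$ we use $|\hat\varphi(\xi)|\leq C_n\|\varphi\|_{H^{-1}}$, obtained by pairing $\varphi$ with a cut-off exponential.
The same argument with $\Psi$ replaced by $0$ gives $|\langle\A Q,\Rad\varphi\rangle|\leq C_n\|\varphi\|_{H^{-1}}$, which shows that $W_Q\in H^1_{\rm loc}$.

\medskip\noindent\emph{Exit from a ball.}
Let $\F=\{w\in L^2\colon\|w\|_0<\infty\}$, with inner product $\En$, and let $\F_b$ be the closure of $C_c^\infty(B_b)$ in $\F$.
Every $w\in\F$ supported in $\bar B_b$ belongs to $\F_b$. To see this, split $w$ by a partition of unity using \eqref{eq:mult}, translate each piece slightly into the ball, and mollify.
Define
\[
G_bh(x)=\E_x\int_0^{\tau_b}e^{-rt}h(X_t)\,dt,\qquad V_b(x)=\E_xe^{-r\tau_b}g(X_{\tau_b}).
\]
For $h\in L^2(B_b)$, the function $G_bh$ is the unique element of $\F_b$ with
\begin{equation}\label{eq:fot}
\En(G_bh,w)=(h,w)\qquad\text{for all }w\in\F_b,
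\end{equation}
where $(h,w)=\int hw\,dx$ (Fukushima et al., 2011, Example~1.4.1 and Section~4.4). In particular $G_b$ is symmetric.

Given $b>\rho_0$, multiply $g$ by a smooth radial cut-off to obtain $\tilde g\in C^3(\R^d)$ with $0\leq\tilde g\leq g$, and $\tilde g=g$ in a neighbourhood of $\{|x|\geq b\}$.
Then $f=(r-L)\tilde g$ is of class $C^1$, and $f$ and $\nabla f$ are $O(e^{\beta|x|})$. Dynkin's formula gives
\[
u_b:=V_b-\tilde g=-G_bf\in\F_b .
\]
For $\varphi\in C_c^\infty(\R^d)$ put
\[
\Lambda(\varphi)=\int V_b\,(r-L)\varphi\,dx=\En(u_b,\varphi)+(f,\varphi).
\]
By \eqref{eq:fot}, $\Lambda$ vanishes on $C_c^\infty(B_b)$.

\begin{lemma}\label{lem:avg}
Assume {\rm(H1)} and {\rm(H2)}, and let $b>\rho_0$. An averaging function with threshold $b$ satisfying \eqref{eq:equal} exists if and only if $\|u_b\|_1<\infty$.
It is then unique, $W_Q=V_b$, and
\begin{equation}\label{eq:key}
\Lambda(\varphi)=r\langle Q,\A^{-1}\Rad\varphi\rangle,\qquad\varphi\in\D.
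\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: a general identity.}
For $a\in(\beta,\alpha)$ let $\Sa$ be the Fr\'echet space of smooth radial functions whose derivatives of all orders belong to $L^1(e^{a|x|}dx)$. It contains $\D$ as a dense subspace.
By the moment bounds above, $r-L$ maps $\Sa$ continuously onto itself, with inverse $\varphi\mapsto r^{-1}\E\varphi(\cdot+X_{e_r})$.
The map $\varphi\mapsto e^{as}\Rad\varphi$ is continuous from $\Sa$ into each $H^j(\R)$, because the $L^1$ norms of all derivatives of the image are controlled.

Let $Q$ be an averaging function with exponent $a$. It follows that $\varphi\mapsto\langle\A Q,\Rad\varphi\rangle$ is continuous on $\Sa$.
Taking Fourier transforms and using \eqref{eq:wh}, we find $\A^*\Rad(r-L)\varphi=r\A^{-1}\Rad\varphi$. Hence
\begin{equation}\label{eq:id}
\langle\A Q,\Rad(r-L)\varphi\rangle=r\langle Q,\A^{-1}\Rad\varphi\rangle,\qquad\varphi\in\D.
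\end{equation}

\emph{Step 2: necessity.}
Suppose that $Q$ satisfies \eqref{eq:equal}. Then $u=W_Q-\tilde g$ lies in $H^1$ and is supported in $\bar B_b$, so $u\in\F_b$.
The equality $\int W_Q\varphi\,dx=\langle\A Q,\Rad\varphi\rangle$ extends by continuity from $\D$ to $\Sa$, and \eqref{eq:id} becomes
\begin{equation}\label{eq:weak}
\En(u,\varphi)+(f,\varphi)=r\langle Q,\A^{-1}\Rad\varphi\rangle,\qquad\varphi\in\D.
\end{equation}
If $\varphi$ is supported in $B_b$, then $\A^{-1}\Rad\varphi$ is supported in $(-\infty,b)$ and the right side vanishes.
Averaging over orthogonal maps, we see that the left side vanishes for all $\varphi\in C_c^\infty(B_b)$.
So $u=u_b$ by \eqref{eq:fot}. This proves $W_Q=V_b$ and \eqref{eq:key}.

Now let $\varphi\in\D$ be supported in $\bar B_{b+1}$. By \eqref{eq:iso} and \eqref{eq:rad},
\[
|\langle Q,\A^{-1}\Rad\varphi\rangle|\leq C\|\A^{-1}\Rad\varphi\|_{H^{-m}}\leq C\|\varphi\|_{-1}.
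\]
Also $|(f,\varphi)|\leq C\|\varphi\|_{H^{-1}}$, since $f\in C^1$. Thus $|\En(u,\varphi)|\leq C\|\varphi\|_{-1}$ by \eqref{eq:weak}.
Let $\omega_\varepsilon$ be a smooth radial probability density supported in $B_\varepsilon$, and take $\varphi=(1-\Delta)(u*\omega_\varepsilon*\omega_\varepsilon)$ with $\varepsilon<1/2$. We obtain
\[
\|u*\omega_\varepsilon\|_1^2=\En(u,\varphi)\leq C\|u*\omega_\varepsilon*\omega_\varepsilon\|_1\leq C\|u*\omega_\varepsilon\|_1 .
\]
Letting $\varepsilon\to0$ gives $\|u_b\|_1<\infty$.

\emph{Step 3: uniqueness.}
Fix a smooth function $\chi$ equal to $0$ on $(-\infty,b/4]$ and to $1$ on $[b/2,\infty)$.
For $\eta\in C_c^\infty(\R)$ define $\varphi_\eta\in\D$ by
\[
\Rad\varphi_\eta(s)=(\chi\A\eta)(s)+(\chi\A\eta)(-s).
\]
Then $\Rad\varphi_\eta=\A\eta$ on $[b/2,\infty)$, so $\A^{-1}\Rad\varphi_\eta=\eta$ there. Hence \eqref{eq:key} forces
\begin{equation}\label{eq:Q}
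\langle Q,\eta\rangle=r^{-1}\Lambda(\varphi_\eta).
\end{equation}

\emph{Step 4: sufficiency.}
Suppose that $\|u_b\|_1<\infty$, and define $Q$ by \eqref{eq:Q}.
If $\eta$ is supported in $(-\infty,n)$, then $\varphi_\eta$ is supported in $B_n$. Taking $n=b$ shows that $Q$ vanishes on $(-\infty,b)$.

For $n\geq1$ and such an $\eta$, we have $\chi\A\eta=\chi_n\A\eta$, where $\chi_n$ is $\chi$ cut off smoothly between $n$ and $n+1$.
The function $\chi_n$ and each of its derivatives have $L^1$ norm $O(n)$. So \eqref{eq:rad}, \eqref{eq:mult} and \eqref{eq:iso} give
\[
\|\varphi_\eta\|_{-1}\leq C|\chi_n\A\eta|_{-m}\leq Cn\|\eta\|_{H^{-m}}.
\]
On the other hand,
\[
|\Lambda(\varphi_\eta)|\leq\big(\|u_b\|_1+Cn^{d/2}e^{\beta n}\big)\|\varphi_\eta\|_{-1}.
\]
Therefore $|\langle Q,\eta\rangle|\leq Cn^{1+d/2}e^{\beta n}\|\eta\|_{H^{-m}}$.
Choose $\zeta\in C_c^\infty(-1,1)$ with $\sum_{n\in\mathbb Z}\zeta(s-n)=1$, and $a\in(\beta,\alpha)$. Then
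\[
\|\zeta(s-n)e^{-as}Q\|_{H^m}\leq C(n+1)^{1+d/2}e^{(\beta-a)n},\qquad n\geq0.
\]
These bounds are summable, so $Q$ is an averaging function with threshold $b$.

Given $\varphi\in\D$, choose $\eta\in C_c^\infty(\R)$ equal to $\A^{-1}\Rad\varphi$ on $[0,\infty)$.
Then $\A\eta=\Rad\varphi$ on $[0,\infty)$, so $\Rad(\varphi-\varphi_\eta)$ is supported in $[-b/2,b/2]$ and $\varphi-\varphi_\eta$ in $\bar B_{b/2}$.
Thus $\Lambda(\varphi)=\Lambda(\varphi_\eta)=r\langle Q,\eta\rangle$, which is \eqref{eq:key}.
With \eqref{eq:id} this gives
\[
\int V_b\,(r-L)\varphi\,dx=\langle\A Q,\Rad(r-L)\varphi\rangle
\]
for $\varphi\in\D$, and by continuity for $\varphi\in\Sa$. As $r-L$ maps $\Sa$ onto itself, $W_Q=V_b$. In particular \eqref{eq:equal} holds.
\end{proof}

\begin{remark}
It is the regularity of $Q$ that selects the radius. Since $\|u_b\|_0$ is always finite, Step 4 with $\|\varphi_\eta\|_0$ in place of $\|\varphi_\eta\|_{-1}$ produces, for every $b>\rho_0$, a solution of \eqref{eq:equal} with $e^{-as}Q\in H^{m-1}$.
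\end{remark}

\begin{lemma}\label{lem:reg}
Assume {\rm(H1)} and {\rm(H2)}, and let $b>\rho_0$. If $V=V_b$, then $\Lambda(\varphi)\geq0$ for $\varphi\geq0$, and $\|u_b\|_1<\infty$.
\end{lemma}
\begin{proof}
Let $P_t$ be the semigroup of $X$, which is symmetric. For $\varphi\geq0$, excessivity gives
\[
\int V(\varphi-e^{-rt}P_t\varphi)\,dx=\int\varphi\,(V-e^{-rt}P_tV)\,dx\geq0.
\]
As $t\to0$, we have $t^{-1}(\varphi-e^{-rt}P_t\varphi)\to(r-L)\varphi$ in $L^1(e^{\beta|x|}dx)$. Hence $\Lambda(\varphi)\geq0$.

For the second claim we use the classical method of difference quotients. Write $u=u_b$ and $u^h=u(\cdot+h)$.
Since $u=V-\tilde g\geq0$, mollification extends the inequality $\En(u,\varphi)+(f,\varphi)\geq0$ to $\varphi=u^{\pm h}$. For $\varphi=u$ it is an equality, by \eqref{eq:fot}.
So, for $|h|\leq1$,
\begin{align*}
\|u^h-u\|_0^2&=\En(u,2u-u^h-u^{-h})\leq(f,u^h+u^{-h}-2u)\\
&=-(f^h-f,u^h-u)\leq C|h|\,\|u^h-u\|_0 .
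\end{align*}
Thus $\|u^h-u\|_0\leq C|h|$, and Fatou's lemma on the Fourier side gives $\|u\|_1<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iff}]
If $\tau_b$ is optimal, Lemmas \ref{lem:reg} and \ref{lem:avg} provide a unique $Q$ satisfying \eqref{eq:equal}. It has $W_Q=V\geq g$, and \eqref{eq:pos} follows from \eqref{eq:key}.

Conversely, assume \eqref{eq:equal}--\eqref{eq:pos}. By Lemma \ref{lem:avg}, $V_b=W_Q\geq g$ almost everywhere, and $\Lambda(\varphi)\geq0$ for all radial $\varphi\geq0$. By averaging, this holds for all $\varphi\geq0$.
The smooth function $W_\varepsilon=V_b*\omega_\varepsilon$ therefore satisfies $(r-L)W_\varepsilon\geq0$ and $W_\varepsilon\geq g*\omega_\varepsilon\geq0$.
By It\^o's formula $e^{-rt}W_\varepsilon(X_t)$ is a supermartingale, so
\[
W_\varepsilon(x)\geq\E_xe^{-r\tau}(g*\omega_\varepsilon)(X_\tau)\qquad\text{for every }\tau.
\]
Fatou's lemma gives $V_b\geq V$ at the Lebesgue points of $V_b$. Hence $V_b=V$ almost everywhere.

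It remains to obtain equality at every point. For $b'<b-\varepsilon$ we have $(r-L)W_\varepsilon=0$ in $B_{b'}$, so $W_\varepsilon(x)=\E_xe^{-r\tau_{b'}}W_\varepsilon(X_{\tau_{b'}})$.
Since $W_\varepsilon=V*\omega_\varepsilon$ and $V$ is continuous, dominated convergence gives the same identity for $V$.
As $b'\uparrow b$, quasi-left-continuity gives $\tau_{b'}\uparrow\tau_b$ and $X_{\tau_{b'}}\to X_{\tau_b}$.
Since $V=g$ outside $B_b$, we conclude that $V=V_b$ everywhere.
\end{proof}

\section{On the optimal radius}\label{sec:radius}
In one-sided problems on the line, log-concavity of an increasing reward guarantees a threshold solution (Lin and Yao, 2017). We consider its radial counterpart:
\begin{itemize}
\item[(H3)] $\gamma=0$ on $[0,\rho_0]$, and $\gamma$ is positive, non-decreasing and log-concave on $(\rho_0,\infty)$.
\end{itemize}
Examples satisfying (H2) and (H3) are $|x|^q$ and $((|x|-K)^+)^q$ with $q,K>0$, and $(e^{\beta|x|}-K)^+$ with $K\geq1$ and $0<\beta<\alpha$.

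\begin{theorem}\label{th:unique}
Assume {\rm(H1)--(H3)}. There is exactly one pair $(b,Q)$, with $b>\rho_0$ and $Q$ an averaging function with threshold $b$, that satisfies \eqref{eq:equal}.
For this pair \eqref{eq:geq} and \eqref{eq:pos} hold, $V=W_Q$, the rule $\tau_b$ is optimal, and $\{V>g\}=B_b$.
\end{theorem}

The first step does not need exponential moments or smoothness.
It combines the comparison of translated starting points used by Lin and Yao (2017) with the family of rewards $g-c$, familiar from the theory of Gittins indices (see Bank and El Karoui, 2004).

\begin{lemma}\label{lem:ball}
Let $X$ be isotropic and not identically zero. Let $g(x)=\gamma(|x|)$ be continuous and satisfy {\rm(H3)} and \eqref{eq:int}. Then $\{V>g\}=B_{b^*}$ for some $b^*\in(\rho_0,\infty]$.
\end{lemma}
\begin{proof}
For $c\geq0$ put
\[
V^c(x)=\sup_\tau\E_xe^{-r\tau}(g(X_\tau)-c),\qquad S_c=\{\rho\geq0\colon V^c(\rho)=\gamma(\rho)-c\}.
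\]
Since $\tau=\infty$ is allowed, $V^c$ is also the value function of the reward $(g-c)^+$.
If $c<\sup\gamma$, then $V^c>0$ everywhere because $X$ is unbounded, and $S_c$ is the set of stopping radii of that problem.
The function $V^c+c$ is non-decreasing in $c$, and $|V^c-V^{c'}|\leq|c-c'|$.
So the sets $S_c$ decrease with $c$, and $\{(c,\rho)\colon\rho\in S_c\}$ is closed.

The closed set $S_0$ does not meet $[0,\rho_0]$. It therefore suffices to rule out a point $\rho_2\notin S_0$ such that $S_0$ meets $[0,\rho_2]$.
Suppose there is one. Let $c$ be the largest number such that $S_c$ meets $[0,\rho_2]$; it exists by compactness, and $c\leq\gamma(\rho_2)$.
Take $\rho_1\in S_c\cap[0,\rho_2]$. As $\rho_2\notin S_c$, we have $\rho_1<\rho_2$ and $V^c(\rho_2)>\gamma(\rho_2)-c\geq0$.
Hence $c<\sup\gamma$, and $\gamma(\rho_1)-c=V^c(\rho_1)>0$.

Choose $c'\in(c,\sup\gamma)$ with $V^{c'}(\rho_2)>\gamma(\rho_2)-c$.
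Under $\P$, let $\tau$ be the first time that $|\rho_2\ee+X_t|\in S_{c'}$, and on $\{\tau<\infty\}$ put $Z=|\rho_2\ee+X_\tau|$.
The maximality of $c$ gives $Z>\rho_2$. Also $|\rho_1\ee+X_\tau|\geq Z-\rho_2+\rho_1$.
The function $\gamma-c$ is log-concave where it is positive, because $t\mapsto\log(e^t-c)$ is concave and increasing. Consequently
\[
\frac{g(\rho_1\ee+X_\tau)-c}{\gamma(\rho_1)-c}\geq\frac{\gamma(Z-\rho_2+\rho_1)-c}{\gamma(\rho_1)-c}\geq\frac{\gamma(Z)-c}{\gamma(\rho_2)-c}.
\]
Multiply by $e^{-r\tau}$ and take expectations. Since $\tau$ attains $V^{c'}(\rho_2)$,
\[
\frac{V^c(\rho_1)}{\gamma(\rho_1)-c}\geq\frac{V^{c'}(\rho_2)}{\gamma(\rho_2)-c}>1 .
\]
This contradicts $\rho_1\in S_c$.
\end{proof}

For the rest of the section assume (H1)--(H3). Put
\[
\Phi_a(x)=\int_{S^{d-1}}e^{a\theta\cdot x}d\theta .
\]
For $0\leq a\leq\alpha$ this function is $r$-excessive and its profile is log-convex. For $b>\rho_0$ we claim that
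\begin{equation}\label{eq:crit}
(\log\gamma)'(b)\leq(\log\Phi_\alpha)'(b)\quad\Longrightarrow\quad V(b)=\gamma(b).
\end{equation}
Indeed, choose $a\in[0,\alpha]$ with $(\log\Phi_a)'(b)=(\log\gamma)'(b)$. Then $\gamma(b)\Phi_a/\Phi_a(b)$ is an excessive majorant of $g$ that touches it at radius $b$.
As $b\to\infty$, the two sides of the inequality in \eqref{eq:crit} tend to a limit at most $\beta$ and to $\alpha$, respectively. So $b^*<\infty$.

The next two lemmas compare $V_b-g$ with
\[
T_b(x)=G_b1(x)=r^{-1}(1-\E_xe^{-r\tau_b}).
\]
Take $\varphi\in\D$ equal to $b^2-|x|^2$ in $B_b$ and non-positive outside. Dynkin's formula gives $\varphi\leq G_b(r-L)\varphi\leq CT_b$. Thus, for some $c_0>0$,
\begin{equation}\label{eq:hopf}
T_b(x)\geq c_0(b-|x|),\qquad x\in B_b .
\end{equation}

\begin{lemma}\label{lem:gap}
If $b>\rho_0$ and $b\neq b^*$, there are $c_1,\varepsilon>0$ such that
\begin{equation}\label{eq:gap}
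|V_b(x)-g(x)|\geq c_1T_b(x)\qquad\text{for }b-\varepsilon<|x|<b.
\end{equation}
\end{lemma}
\begin{proof}
\emph{The case $b<b^*$.}
Normalize $\gamma(b)=1$. For $0<p\leq1$ let $U^p$ be the value function of the reward $g^p$, to which Lemma \ref{lem:ball} and \eqref{eq:crit} apply.
By dominated convergence, $U^p(x)$ is continuous in $p$.
We have $U^1(b)>1$, while $U^p(b)=1$ for small $p$ by \eqref{eq:crit}.
Let $p\in(0,1)$ be the largest exponent with $U^p(b)=1$.

For $q>p$ the ball $B_b$ lies in the continuation region of $g^q$, so $U^q(x)=\E_xe^{-r\tau_b}U^q(X_{\tau_b})$.
Let $q\downarrow p$. Since $U^p=g^p$ outside $B_b$ and $t^p\leq pt+1-p$, we get
\[
g(x)^p\leq U^p(x)=\E_xe^{-r\tau_b}g(X_{\tau_b})^p\leq pV_b(x)+(1-p)(1-rT_b(x)).
\]
Near the sphere, $g(x)^p=pg(x)+1-p+O((b-|x|)^2)$. Therefore
\[
p\,(V_b(x)-g(x))\geq(1-p)rT_b(x)-O((b-|x|)^2),
\]
and \eqref{eq:gap} follows from \eqref{eq:hopf}.

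\emph{The case $b>b^*$.}
Fix $b_2\in(b^*,b)$, and let $V^c$ and $S_c$ be as in the proof of Lemma \ref{lem:ball}.
Suppose first that $b_2\in S_c$ for some $c\in(0,\sup\gamma)$. By Lemma \ref{lem:ball} applied to $(g-c)^+$, for $|x|\geq b_2$ we have
\[
V_b(x)-c(1-rT_b(x))\leq V^c(x)=g(x)-c .
\]
So $V_b-g\leq-crT_b$ there, which gives \eqref{eq:gap}.

Otherwise $V^c(x)=\E_xe^{-r\tau_{b_2}}V^c(X_{\tau_{b_2}})$ for all small $c>0$, and letting $c\to0$ gives $V=V_{b_2}$. We show that this is impossible.
For $\rho\in[b^*,b_2)$ it implies $\gamma(\rho)=V_{b_2}(\rho)<\sup\gamma$. By log-concavity, $\gamma$ is then strictly increasing on $[b^*,b_2]$.
Take $b_1\in(b^*,b_2)$ and $0<t<b_1-b^*$, and put
\[
h=b_2-b_1,\qquad k=\gamma(b_2)/\gamma(b_1).
\]
Start the process at $x=(b_2-t)\ee$, and let $Z=X_{\tau_{b_2}}$ and $\ell=(|Z|-|Z-h\ee|)^+\leq h$.
Since $|Z-h\ee|\geq b_1$, monotonicity and log-concavity give
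\[
\frac{g(Z)}{g(Z-h\ee)}\leq\frac{\gamma(b_1+\ell)}{\gamma(b_1)}\leq k .
\]
The last inequality is strict unless $\ell=h$, which forces $Z=s\ee$ with $s\geq b_2$.

The event $\{\ee\cdot Z<b_2\}$ has $\P_x$-probability at least
\[
\P(M<t,\ M-Y_{e_r}>2b_2)=\P(M<t)\P(M>2b_2).
\]
This is positive: $M$ is unbounded, and $0$ is in its support because $1/\E e^{-\lambda M}=O(\lambda)$ as $\lambda\to\infty$. Hence
\begin{align*}
\gamma(b_2-t)=\E_xe^{-r\tau_{b_2}}g(Z)&<k\E_xe^{-r\tau_{b_2}}g(Z-h\ee)\\
&\leq kV(b_1-t)=k\gamma(b_1-t).
\end{align*}
But log-concavity gives $\gamma(b_2-t)/\gamma(b_1-t)\geq k$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:hardy}
If \eqref{eq:gap} holds, then $\|u_b\|_1=\infty$.
\end{lemma}
\begin{proof}
We use a case of Hardy's inequality for Dirichlet forms (Fitzsimmons, 2000):
\begin{equation}\label{eq:hardy}
\int_{B_b}\frac{w^2}{T_b}\,dx\leq\|w\|_0^2,\qquad w\in\F_b.
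\end{equation}
To check it, put $h=w/(T_b+t)$ with $t>0$. The symmetry of the kernel $G_b$ gives $(h,G_bh)\leq\int h^2T_b\,dx\leq(h,w)$. By \eqref{eq:fot},
\[
(h,w)^2=\En(G_bh,w)^2\leq(h,G_bh)\|w\|_0^2\leq(h,w)\|w\|_0^2,
\]
and \eqref{eq:hardy} follows as $t\to0$.

Suppose that $\|u_b\|_1<\infty$. The partial derivatives of $u_b$ lie in $\F$ and are supported in $\bar B_b$, so \eqref{eq:hardy} applies to them.
Since $u_b\in H^1$, its profile has a version $u$ that is locally absolutely continuous on $(0,\infty)$, with $u(b)=0$.
Decrease $\varepsilon$ so that $\tilde g=g$ on the shell in \eqref{eq:gap} and $\varepsilon<b$.
Then \eqref{eq:gap} and \eqref{eq:hopf} give $|u(\rho)|\geq c_0c_1(b-\rho)$ on $(b-\varepsilon,b)$, while \eqref{eq:gap} and \eqref{eq:hardy} give $\int_{b-\varepsilon}^b(u')^2/|u|\,d\rho<\infty$.
By the Cauchy--Schwarz inequality,
\[
|u(\rho)|^{1/2}\leq\int_\rho^b\frac{|u'(s)|}{2|u(s)|^{1/2}}\,ds=o\big((b-\rho)^{1/2}\big)\qquad\text{as }\rho\uparrow b .
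\]
This contradicts the lower bound on $|u|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unique}]
We have $\{V>g\}=B_{b^*}$ with $\rho_0<b^*<\infty$, so $\tau_{b^*}$ is optimal.
Theorem \ref{th:iff} gives an averaging function with threshold $b^*$ and all the stated properties. By Lemma \ref{lem:avg} it is the only solution of \eqref{eq:equal} for $b=b^*$.
For $b\neq b^*$, Lemmas \ref{lem:gap} and \ref{lem:hardy} give $\|u_b\|_1=\infty$, and by Lemma \ref{lem:avg} there is no solution.
\end{proof}

\section{An application}\label{sec:app}
Let $X$ be the sum of $\sigma\geq0$ times a standard Brownian motion in $\R^d$ and $n\geq1$ compound Poisson processes, all independent.
The $i$-th of these has intensity $\lambda_i>0$ and jumps distributed as a symmetric multivariate Laplace vector $J_i$, that is,
\[
\E e^{\mathrm i\xi\cdot J_i}=\frac{\kappa_i^2}{\kappa_i^2+|\xi|^2},\qquad 0<\kappa_1<\dots<\kappa_n .
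\]
The case $d=n=1$, $\sigma=0$, $g(x)=|x|$ is the symmetric version of the example of Mordecki and Oli\'u Eguren (2019).

\subsection{Wiener--Hopf factorization}
The coordinate $Y$ has two-sided exponential jumps and Laplace exponent
\[
\psi(z)=\frac{\sigma^2z^2}2+\sum_{i=1}^n\frac{\lambda_iz^2}{\kappa_i^2-z^2}.
\]
The equation $\psi(z)=r$ has roots $\pm p_1,\dots,\pm p_N$, with $0<p_1<\kappa_1<p_2<\cdots$. Here $N=n$ if $\sigma=0$ and $N=n+1$ if $\sigma>0$.
The rational factorization (Lewis and Mordecki, 2008) is
\[
\E e^{zM}=\prod_{j=1}^N\frac{p_j}{p_j-z}\prod_{i=1}^n\frac{\kappa_i-z}{\kappa_i}.
\]
So $M$ has a possible atom at $0$ and a density $\sum_jw_je^{-p_jy}$ on $(0,\infty)$. Condition (H1) holds for every $\alpha\in(0,p_1)$.
In terms of the modified Bessel functions, put
\[
\Phi_p(\rho)=\Gamma(d/2)\Big(\frac{p\rho}2\Big)^{1-d/2}I_{d/2-1}(p\rho),\qquad k_i(\rho)=\rho^{1-d/2}K_{d/2-1}(\kappa_i\rho).
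\]
The first is the function of Section \ref{sec:radius}. They satisfy $\Delta\Phi_p=p^2\Phi_p$ and, away from the origin, $\Delta k_i=\kappa_i^2k_i$.

\begin{theorem}\label{th:example}
Let $X$ be as above, and let $g$ satisfy {\rm(H2)} and {\rm(H3)} with $\beta<p_1$. Consider the equations
\begin{equation}\label{eq:paste}
\sum_{j=1}^ND_j\Phi_{p_j}(b)=\gamma(b),\qquad\text{and, if }\sigma>0,\quad\sum_{j=1}^ND_j\Phi_{p_j}'(b)=\gamma'(b),
\end{equation}
together with, for $i=1,\dots,n$,
\begin{equation}\label{eq:sys}
\int_b^\infty\gamma(\rho)k_i(\rho)\rho^{d-1}d\rho=b^{d-1}\sum_{j=1}^ND_j\frac{\Phi_{p_j}'(b)k_i(b)-\Phi_{p_j}(b)k_i'(b)}{\kappa_i^2-p_j^2}.
\end{equation}
They have exactly one solution $(b,D_1,\dots,D_N)$ with $b>\rho_0$. The rule $\tau_b$ is optimal, and
\begin{equation}\label{eq:val}
V(x)=\begin{cases}\sum_{j=1}^ND_j\Phi_{p_j}(|x|),&|x|<b,\\ g(x),&|x|\geq b.\end{cases}
\end{equation}
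\end{theorem}
\begin{proof}
For arbitrary $b>\rho_0$ and $D_1,\dots,D_N$, let $W$ be the right side of \eqref{eq:val}.
The norm $\|\cdot\|_1$ is equivalent to that of $H^1$ if $\sigma=0$, and to that of $H^2$ if $\sigma>0$.
Hence \eqref{eq:paste} is equivalent to $\|W-\tilde g\|_1<\infty$.

Next we show that \eqref{eq:sys} is equivalent to $(r-L)W=0$ in $B_b$.
The radial function $Z_i(x)=\E W(x+J_i)$ is of class $C^1$ and solves $(\kappa_i^2-\Delta)Z_i=\kappa_i^2W$. Both $Z_i$ and its gradient are $O(e^{\beta|x|})$.
In $B_b$ we therefore have, for some constant $c_i$,
\[
Z_i=\sum_j\frac{\kappa_i^2D_j}{\kappa_i^2-p_j^2}\Phi_{p_j}+c_i\Phi_{\kappa_i}.
\]
Green's identity outside the ball gives
\[
\kappa_i^2\int_b^\infty\gamma k_i\rho^{d-1}d\rho=b^{d-1}(Z_i'k_i-Z_ik_i')(b).
\]
Since $\Phi_{\kappa_i}'k_i-\Phi_{\kappa_i}k_i'>0$, the $i$-th equation in \eqref{eq:sys} says exactly that $c_i=0$.
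As $\psi(p_j)=r$, we have $(r-L)W=-\sum_i\lambda_ic_i\Phi_{\kappa_i}$ in $B_b$. The functions $\Phi_{\kappa_i}$ are linearly independent there, which proves the equivalence.

Let now $(b,Q)$ be the pair given by Theorem \ref{th:unique}. If $\eta$ is a test function supported in $(-\infty,b)$, then in a neighbourhood of $[b,\infty)$
\[
\A^*\eta(s)=\sum_jw_je^{-p_js}\int\eta(y)e^{p_jy}dy.
\]
So $\A Q(s)=\sum_jD_je^{p_js}$ for $s<b$, with $D_j=w_j\langle Q,e^{-p_js}\rangle$.
By \eqref{eq:W}, $V$ has the form \eqref{eq:val}. Since $\|u_b\|_1<\infty$ and $\Lambda$ vanishes in $B_b$, equations \eqref{eq:paste} and \eqref{eq:sys} hold.

Conversely, take any solution of these equations. Then $W-\tilde g\in\F_b$, and \eqref{eq:fot} gives $W-\tilde g=u_b$. Thus $\|u_b\|_1<\infty$.
By Lemma \ref{lem:avg} and Theorem \ref{th:unique}, $b=b^*$ and $W=V$. This determines $D_1,\dots,D_N$.
\end{proof}

\begin{remark}
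Let $n=1$ and $\sigma=0$. Then smooth pasting fails in every dimension.
Indeed, if $D_1\Phi_{p_1}$ were tangent to $\gamma$ at $b$, strict log-convexity would give $D_1\Phi_{p_1}>\gamma$ on $(b,\infty)$.
But $D_1\Phi_{p_1}$ and $V$ coincide in $B_b$ and are both annihilated there by $r-L$. So $\E(D_1\Phi_{p_1}-V)(J_1)=0$, a contradiction.

It follows that Theorem \ref{th:general} cannot produce this value function when $d\geq4$.
Averaging its formula over rotations would give
\[
V(\rho)=c_d\,\rho^{2-d}\int_{-\rho}^\rho v(s)(\rho^2-s^2)^{(d-3)/2}ds,
\]
where $v(s)=\int\E Q(\theta,s+M)\nu(d\theta)$ is monotone and finite, hence locally bounded. For $d\geq4$ such a function is of class $C^1$ on $(0,\infty)$.
Monotone averaging functions therefore do not suffice in these dimensions.
\end{remark}

\subsection{Numerical examples}
Take $g(x)=|x|$, $\sigma=0$, $n=1$ and $(\kappa_1,\lambda_1,r)=(1,2,1)$, so that $p=p_1=1/\sqrt3$. After eliminating $D_1$, the system reduces to
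\begin{align*}
\tfrac23(b+1)&=b\,(1+p\tanh pb)&&\text{if }d=1,\\
\tfrac23(b^2+2b+2)&=b^2(1+p\coth pb)&&\text{if }d=3.
\end{align*}
For $d=1$ the root is $b\approx1.04$, the threshold reported by Mordecki and Oli\'u Eguren (2019) for their symmetric example.
For $d=3$ it is $b\approx1.93$, and inside the ball $V(x)=D_1\sinh(p|x|)/(p|x|)$ with $D_1\approx1.58$.

\begin{thebibliography}{99}
\bibitem{AC} Alvarez E., L.H.R. and Christensen, S. (2019). A class of solvable multidimensional stopping problems in the presence of Knightian uncertainty. arXiv:1907.04046.
\bibitem{AMS} Aspirot, L., Mordecki, E. and Sosa, A. (2024). Dynkin games for L\'evy processes. arXiv:2410.23509.
\bibitem{BE} Bank, P. and El Karoui, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Ann. Probab.} 32, 1030--1067.
\bibitem{B} Bertoin, J. (1996). \emph{L\'evy Processes}. Cambridge University Press.
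\bibitem{CCMS} Christensen, S., Crocce, F., Mordecki, E. and Salminen, P. (2019). On optimal stopping of multidimensional diffusions. \emph{Stochastic Process. Appl.} 129, 2561--2581.
\bibitem{CST} Christensen, S., Salminen, P. and Ta, B.Q. (2013). Optimal stopping of strong Markov processes. \emph{Stochastic Process. Appl.} 123, 1138--1159.
\bibitem{Fi} Fitzsimmons, P.J. (2000). Hardy's inequality for Dirichlet forms. \emph{J. Math. Anal. Appl.} 250, 548--560.
\bibitem{FOT} Fukushima, M., Oshima, Y. and Takeda, M. (2011). \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd ed. De Gruyter.
\bibitem{H} Helgason, S. (1999). \emph{The Radon Transform}, 2nd ed. Birkh\"auser.
\bibitem{LM} Lewis, A. and Mordecki, E. (2008). Wiener--Hopf factorization for L\'evy processes having positive jumps with rational transforms. \emph{J. Appl. Probab.} 45, 118--134.
\bibitem{LY} Lin, Y.-S. and Yao, Y.-C. (2017). One-sided solutions for optimal stopping problems with logconcave reward functions. arXiv:1710.04339.
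\bibitem{MM} Mordecki, E. and Mishura, Yu. (2016). Optimal stopping for L\'evy processes with one-sided solutions. \emph{SIAM J. Control Optim.} 54, 2553--2567.
\bibitem{MO} Mordecki, E. and Oli\'u Eguren, F. (2019). Two-sided optimal stopping for L\'evy processes. arXiv:1912.08171.
\bibitem{MS} Mordecki, E. and Salminen, P. (2007). Optimal stopping of Hunt and L\'evy processes. \emph{Stochastics} 79, 233--251.
\bibitem{PS} Peskir, G. and Shiryaev, A.N. (2006). \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser.
\bibitem{Sh} Shiryaev, A.N. (2008). \emph{Optimal Stopping Rules}. Springer.
\bibitem{Su} Surya, B.A. (2007). An approach for solving perpetual optimal stopping problems driven by L\'evy processes. \emph{Stochastics} 79, 337--361.
\end{thebibliography}
\end{document}
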